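# On the Limits of Greedy Enumeration for Universal Shortest Paths in Lattice Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Turner, Ehrgott and Hamacher solve the universal shortest path problem with non-negative weights in a lattice graph by $2^k$ runs of the greedy algorithm. They assume that the cost of an edge depends only on its direction and its diagonal, and that the horizontal costs are constant outside $k$ diagonals.

We determine how far this exponent can be reduced, assuming the Exponential Time Hypothesis. For arbitrary lattice graphs, it must remain linear in $k$. For full rectangles, the optimal exponent is $\Theta(\sqrt{k\log k})$. If the inward corners of the boundary lie on at most $d-1$ diagonals, with $d$ fixed, it is $k^{d/(d+1)}$ up to polylogarithmic factors. The algorithms are unconditional, and the lower bounds hold for weights in $\{0,1\}$. We also obtain matching bounds for universal bipartite matching with two distinct cost columns and for maximum interval multicover.

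**Keywords** Universal objective function · Greedy algorithm · Lattice path matroids · Subexponential algorithms · Exponential Time Hypothesis

**Mathematics Subject Classification** 05B35 · 68Q17 · 90C27

## 1 Introduction

A greedy base of a matroid minimizes all entries of the sorted cost vector at once. Turner, Ehrgott and Hamacher [13] use this to solve special cases of the *universal shortest path problem* (Univ-SPP)

$$\min_P\ f_\lambda(P):=\sum_{i=1}^n\lambda_i\,c_{(i)}(P),\tag{1}$$

where every path has $n$ edges and $c_{(i)}(P)$ is the $i$th largest cost on $P$. Throughout this paper, the weights $\lambda_i$ are non-negative.

In a lattice graph, the north steps of a path form a matroid base. If the cost of a north step depends only on its index and all east steps cost the same, one greedy run solves (1) [13, Theorem 8]. If the east steps at $k$ indices have their own costs, the discussion following Corollary 4 of [13] solves the problem in $2^k$ minors.

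Our aim is to find out how much of this enumeration is necessary. The answer depends on the number $d$ of *sections* into which the inward corners of the boundary divide the steps. In the following table, polynomial factors are omitted, $\tilde O$ hides polylogarithmic factors, and the last column assumes the Exponential Time Hypothesis (ETH).

| Lattice graphs | Attainable time | Unattainable time |
|---|---|---|
| One section (a rectangle) | $2^{O(\sqrt{k\log k})}$ | $2^{o(\sqrt{k\log k})}$ |
| At most $d$ sections, $d\ge2$ fixed | $2^{\tilde O(k^{d/(d+1)})}$ | $2^{o((k^d\log k)^{1/(d+1)})}$ |
| Arbitrary | $2^k$ [13] | $2^{o(k)}$ |

Section 2 states the problem and discusses related work. Section 3 shows that some optimal path results from alternating between two greedy rules.

Sections 4 and 5 contain the algorithms for one and for several sections. The second rests on a separator theorem: although the instance may be highly connected, a suitable optimal solution can be split into two balanced parts whose interaction has a short description.

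Section 6 derives all three lower bounds from one construction. Applications follow in Section 7 and remarks in Section 8. The appendix states the external results we use.

## 2 Universal Paths with Doubly Diagonal Costs

A *lattice graph* is the region between a lower path $P'$ and an upper path $P''$ with common end points, each consisting of $n$ north and east steps. As in [13], a full rectangle is called a *square lattice graph*.

**Definition 1** The costs are *doubly diagonal* if there are rationals $a_j,b_j$ such that a path pays $a_j$ if its $j$th step goes north and $b_j$ if it goes east. Fix a most frequent value among $b_1,\dots,b_n$. The steps with any other east cost are *special*, and $k$ is their number.

**Definition 2** An index $j$ is a *corner* if, after step $j$, the path $P''$ turns from east to north or $P'$ turns from north to east. The corners divide the steps into *sections*.

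A concatenation of $d$ square lattice graphs has at most $d$ sections.

*Example 1* In the unit square, let $(a_1,b_1)=(0,2)$ and $(a_2,b_2)=(2,3)$. The sorted cost vectors of the two paths are $(3,0)$ and $(2,2)$. Thus, no path is optimal for both the sum and the bottleneck objective.

The closest earlier work, apart from [13], concerns covering by intervals, which corresponds to one section (see Section 7). Cohen et al. [3] proved NP-hardness of an exact coverage variant, and Li et al. [9] studied the approximation and complexity of partial interval multicover. Zhou et al. [15] proved that the latter is NP-complete for unit intervals. Alimi et al. [1] gave an NP-hardness proof and an approximation scheme for its maximization version. NP-hardness for one section should therefore be credited to this line of work. We also use a device found in [15]: a linear term makes the objective monotone and contributes only a constant when all intervals have equal length. To our knowledge, the matching exponential bounds and the results for several sections are new.

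Let $\Lambda(x):=\lambda_1+\dots+\lambda_x$. If $t_0$ is a lower bound on all costs, then

$$f_\lambda(P)=t_0\Lambda(n)+\int_{t_0}^\infty\Lambda\big(\text{number of costs on $P$ exceeding $t$}\big)\,dt.\tag{2}$$

This motivates the following problem.

**Definition 3** A *core problem* consists of

- $\nu$ items, partitioned into $d$ classes with quotas $r_1,\dots,r_d$,
- positions $\alpha(j),\beta(j)$ for each item $j$, which together form $Z:=\{1,\dots,2\nu\}$, and
- non-decreasing functions $g_z:\{0,\dots,\nu\}\to\mathbb Q\cup\{\infty\}$ for $z\in Z$.

A solution gives exactly $r_c$ items of class $c$ the direction north and the others the direction east. North items *use* $\alpha(j)$, and east items use $\beta(j)$. We minimize $\sum_z g_z(u_z)$, where $u_z$ is the number of used positions that are at least $z$.

**Lemma 1** *Univ-SPP with non-negative weights, doubly diagonal costs and $d$ sections reduces to at most $(n+1)^{d-1}$ core problems with $d$ classes and $\nu\le2k$.*

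*Proof* The height of a path minus that of $P''$ cannot increase during a north step of $P''$ and cannot decrease during an east step. Its maximum is therefore attained at a corner or an end point. The symmetric statement holds for $P'$. Hence, after enumerating the admissible heights at the corners, the only constraint is a quota $r_c$ of north steps in each section.

Suppose that section $c$ has $k_c$ special steps. Its other steps have equal east costs. By exchanging them, we may assume that those going north form an initial segment in the order of north costs. This segment has length between $r_c-k_c$ and $r_c$, so at most $k_c$ of these steps remain undecided.

The undecided steps, including the special ones, are the items. Sort their $2\nu$ costs as $t_1\le\dots\le t_{2\nu}$ to define the positions. If $D(t)$ is the number of decided costs exceeding $t$, then (2) gives the core objective, up to a constant, with $g_z(x)=\int_{t_{z-1}}^{t_z}\Lambda(D(t)+x)\,dt$. □

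In what follows, $O^*$ hides factors polynomial in the input length. All hidden constants and degrees may depend on $d$.

## 3 Alternating Greedy Solutions

Call a solution of a core problem *minimal* if it is optimal and, subject to this, has the least sum of used positions. Since the $g_z$ are non-decreasing, no solution arises from a minimal one by replacing some used positions, one for one, by smaller positions.

A word over $\{\mathsf N,\mathsf E\}$ directs the items of a class as follows. The letter $\mathsf N$ sends the remaining item of least $\alpha$ north. The letter $\mathsf E$ sends the remaining item of least $\beta$ east. The set of remaining items always has the form

$$\{j:\alpha(j)>x,\ \beta(j)>y\}.\tag{3}$$

The next lemma is the picking-sequence argument of fair division [2]. A related dominance property for intervals appears in [1].

**Lemma 2** *On each class, a minimal solution is produced by a word.*

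*Proof* Suppose that a word agrees with the solution so far. Among the remaining items, let $i$ have least $\alpha$ and let $j$ have least $\beta$. If $i$ is north, append $\mathsf N$. Otherwise, if $j$ is east, append $\mathsf E$. If neither applies, exchanging the directions of $i$ and $j$ replaces $\alpha(j),\beta(i)$ by the smaller positions $\alpha(i),\beta(j)$. This contradicts minimality. □

## 4 Square Lattice Graphs

The order in which a word picks items differs from the order of their positions. We handle this by reading the word twice, at different speeds. The argument is in the spirit of crossing-sequence simulations [7].

**Theorem 1** *Let*

- *non-negative weights and*
- *a square lattice graph with doubly diagonal costs and $k$ special steps be given.*

*Then, Univ-SPP is solvable in time $O^*(2^{O(\sqrt{k\log k})})$. The same bound, with $\nu$ in place of $k$, holds for core problems with one class.*

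*Proof* By Lemma 1, it suffices to treat a core problem with $\nu\ge2$.

*Two readers.* Two readers separately execute a word of length $\nu$. The first reports the position of each item it sends north, and the second that of each item it sends east.

Define an acyclic digraph whose vertices record both sets of remaining items, the numbers $x\le r_1$ and $y\le\nu-r_1$ of reports by the two readers, and the last reported position $z$, initially $0$. By (3), it has $\nu^{O(1)}$ vertices. An arc lets one reader execute one letter. If this reports a position $z'$, we require $z'>z$ and charge

$$\sum_{t=z+1}^{z'}g_t(\nu-x-y).$$

The $\nu$th report is also charged $\sum_{t>z'}g_t(0)$. Other arcs cost nothing. The targets are the vertices where both readers have finished and $x+y=\nu$.

Call a path *consistent* if both readers read the same word. A consistent path from the initial vertex to a target costs exactly the value of the solution produced by its word. Conversely, each reader's reports increase, so merging them gives such a path for every word with $r_1$ letters $\mathsf N$. By Lemma 2, we need a shortest consistent path.

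*Checkpoints.* At any point of a consistent path, one reader, the *leader*, is ahead of the *follower* by a possibly empty word, the *lead*. Put $w:=\lceil\sqrt{\nu\log_2\nu}\rceil$. A *checkpoint* consists of a vertex, a lead of length at most $w$ and, if the lead is non-empty, the name of the leader. There are $2^w\nu^{O(1)}$ checkpoints.

Successive checkpoints on a consistent path are joined by one arc or by an *excursion*, throughout which the same reader leads by at least $w$ letters.

*Excursions.* Fix checkpoints at distinct vertices $v,v'$, with the same leader and with leads $\omega,\omega'$ of length $w$. Attach a new path ending in $v$ on which the leader reads $\omega$. Attach another starting in $v'$ on which the follower reads $\omega'$. Both cost nothing. A path $Q$ between the two new ends is consistent exactly if its middle part transforms the lead $\omega$ into $\omega'$.

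Write $\operatorname{out}$ and $\operatorname{in}$ for the words read by the leader and the follower, and put $p:=\lfloor\nu/w\rfloor+2$. Call $Q$ *foldable* if it splits into possibly empty pieces $Q_1,\dots,Q_p$ with

$$\operatorname{in}(Q_1)=\operatorname{out}(Q_p)=\text{empty word},\qquad\operatorname{in}(Q_{i+1})=\operatorname{out}(Q_i)\quad(i<p).\tag{4}$$

Foldable paths are consistent.

Every excursion extends to a foldable path. Let $Q_1$ be the first attached path, and end each later piece as soon as the follower has read the lead present at its start. The follower reads at most $\nu$ letters on $Q$, and at least $w$ in every piece that starts on the excursion. At most one piece starts after the excursion. Hence, $p$ pieces suffice.

To find a shortest foldable path, enumerate the end vertices of the pieces and put a pebble at the start of each piece. A move advances pebble $i$ along a leader arc and pebble $i+1$ along a follower arc with the same letter. Any sequence of moves taking all pebbles to their destinations satisfies (4).

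Conversely, pieces satisfying (4) can be traversed by such moves. The first non-empty piece starts with a leader arc, so there is a largest $i$ for which $Q_i$ does. By (4) and maximality, $i<p$ and $Q_{i+1}$ starts with a follower arc carrying the same letter. Removing both arcs preserves (4), and we continue by induction. Thus, shortest path computations in the acyclic graph of pebble configurations find a shortest foldable path in $\nu^{O(p)}$ operations.

Finally, connect the checkpoints by single arcs that transform one lead into the other and by the middle parts just computed. Every path from the initial checkpoint to a target with empty lead expands to a consistent path. Every consistent path is matched by one of no greater cost. The number of operations is $2^{O(w)}\nu^{O(p)}=2^{O(\sqrt{\nu\log\nu})}$. □

## 5 Lattice Graphs with Several Sections

We now fix $d\ge2$ and a minimal solution of a core problem. Exchanges within a single class no longer suffice, so we consider exchanges involving several classes.

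### 5.1 The Exchange Graph

**Definition 4** The *exchange graph* has vertex set $Z$. It has *line arcs* $z\to z+1$ with label $0\in\mathbb Z^d$. For each item, it has an *item arc* from the used to the unused position. For class $c$, this arc is labeled with the unit vector $e_c$ if the item is north, and with $-e_c$ otherwise. The label of a walk is the sum of its arc labels.

Minimality has the following consequence:

$$\text{no non-empty family of item-disjoint simple cycles has total label }0.\tag{5}$$

Indeed, reversing the directions of all items on such cycles would preserve the quotas. The head of each item arc is smaller than the tail of the next item arc on its cycle. Thus, used positions would be replaced by smaller ones.

A closed walk of label $0$ may still exist, since it can repeat items. We show that few items suffice to meet all short walks of this kind. The first lemma is a sunflower argument going back to Erdős and Sárközy [6].

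**Lemma 3** *Let $p\ge2$ and $2^t>(2tL+1)^D$. Every list of $2pt^2$ vectors in $\{-L,\dots,L\}^D$ contains $p$ disjoint non-empty sublists of equal size and equal sum. One may take $t=O(D\log(2DL))$.*

*Proof* There are at least $(2pt)^t$ sublists of size $t$, and they have fewer than $2^t$ different sums. Hence, more than $t!(p-1)^t$ of them share a sum. Take a sunflower with $p$ members among these (see Appendix) and remove its kernel. □

**Lemma 4** *For every integer $L\ge2$, some set of $\tilde O(L^2)$ items meets every non-empty closed walk that has label $0$ and traverses item arcs at most $L$ times.*

*Proof* Take a maximal family of item-disjoint walks of this kind. It suffices to show that it has $\tilde O(L)$ members.

We first compress each walk, by an exchange similar to that of Eisenbrand and Shmonin [4]. Decompose the walk into a multiset $\mathcal C_0$ of at most $L$ simple cycles, and let $\mathcal C_1,\mathcal C_2,\dots$ be empty. Let $\rho=\tilde O(1)$ be the list length in Lemma 3 for $p=2$ and $D=d$. While some $\mathcal C_b$ has at least $\rho$ members, remove two disjoint non-empty submultisets of equal size and label, and add one of them to $\mathcal C_{b+1}$. The total number of cycles decreases, so this terminates. Throughout,

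$$1\le\sum_b2^b|\mathcal C_b|\le L,\qquad\sum_b2^b\operatorname{label}(\mathcal C_b)=0.\tag{6}$$

Place the members of $\mathcal C_b$ in *slots* $(b,1),\dots,(b,\rho)$, where $0\le b\le\log_2L$. Record for each slot whether it is occupied, and the label of its cycle ($0$ if there is none). This assigns to each walk a vector of dimension $\tilde O(1)$ with entries in $\{-L,\dots,L\}$.

Put $p:=\rho\sum_b2^b\le2\rho L$. If the family exceeds a suitable bound $\tilde O(L)$, Lemma 3 gives $p$ disjoint non-empty groups of walks with equal vector sums. Assign $2^b$ groups to each slot $(b,i)$. From every walk in these groups, select the cycle in that slot, if there is one.

At most one cycle is selected per walk, so the selected cycles are item-disjoint. As all groups have the same vector sum, the number and the total label of the selected cycles are obtained by summing the two expressions in (6) over one group. The number is positive and the label is $0$, contradicting (5). □

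### 5.2 A Separator for Minimal Solutions

For a class, call $(x,y)$ a *split* if its items with $\alpha\le x$ and $\beta>y$ are north, and its items with $\alpha>x$ and $\beta\le y$ are east.

Lemma 2 yields a chain of splits from $(0,0)$ to $(2\nu,2\nu)$ in unit steps. For each $\mathsf N$, raise $x$ to the position picked; for each $\mathsf E$, do the same with $y$; at the end, raise both to $2\nu$. These pairs are splits, since an item with $\alpha\le x$ has been picked, and if $\beta>y$ it was not picked by $\mathsf E$. The other condition is symmetric.

A part of the chain from $(x,y)$ to $(x',y')$ spans the *box* $I\times J=(x,x']\times(y,y']$. An item of the class lies in this box if $(\alpha,\beta)$ does. Follow the chain, and begin a new box as soon as the current one contains both a north and an east item. A unit step adds at most one item to a box. Hence, for each class:

- the intervals $I$ partition $Z$, and so do the intervals $J$;
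- every box except possibly the last contains items of both directions;
- in every box, all items but at most one have the same direction.

The *links* are the pairs $\{z,z+1\}$ and the sets $I\cup J$, one for each box. There are $O(\nu)$ of them. A set $W$ *cuts* another set if that set meets both $W$ and its complement. We write $\operatorname{cut}(W)$ for the number of links cut by $W$.

**Lemma 5** *For $\nu\ge2$, there is a set $W\subseteq Z$ with $\nu/2\le|W|\le\nu$ and $\operatorname{cut}(W)=\tilde O(\nu^{d/(d+1)})$.*

*Proof* Put $L:=\lceil\nu^{1/(d+1)}\rceil$ and $\Omega:=\{1,\dots,L\}^d$.

*An acyclic cover.* Form a digraph on $Z\times\Omega$. Each arc $z\to z'$ of the exchange graph with label $\ell$ gives the arcs $(z,v)\to(z',v+\ell)$ with $v,v+\ell\in\Omega$. Delete the arcs of the items from Lemma 4. These are $\tilde O(L^{d+2})$ arcs, which is $\tilde O(L^{2d})$ because $d\ge2$.

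Every remaining closed walk projects to a walk of label $0$ and therefore has more than $L$ item arcs. Consider the auxiliary digraph whose vertices are the remaining item arcs, with an arc from one to another if line arcs lead from the head of the first to the tail of the second. It has at most $\nu L^d$ vertices and no cycle of length at most $L$. By Seymour's theorem (see Appendix), deleting another $\tilde O(\nu L^{d-1})=\tilde O(L^{2d})$ item arcs makes the cover acyclic.

Fix a topological order. No line arc was deleted, so the order is increasing on each $Z\times\{v\}$.

*Lifted links.* For each $v\in\mathbb Z^d$, a pair has the *lift* $\{z,z+1\}\times\{v\}$. A box of class $c$ has the lift

$$(I\times\{v\})\cup(J\times\{v+e_c\}).$$

Each lift thus consists of at most two intervals.

Call a lift of a box *bad* if it meets $Z\times\Omega$ but the acyclic cover does not contain arcs in both directions between its two intervals. Before the deletions, a north item and an east item of the box provide such arcs whenever $v,v+e_c\in\Omega$. A bad lift therefore belongs to a last box, leaves $Z\times\Omega$, or has lost an arc of one of its items. Each deleted arc accounts for at most one lift. The number of bad lifts is thus

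$$O(L^d)+O(\nu L^{d-1})+\tilde O(L^{2d})=\tilde O(L^{2d}).$$

*Slicing the order.* Divide the order into $O(L^d)$ consecutive *slices* of size at most $\nu/2$. A slice $F$ is the difference of two initial segments. Each of these cuts at most $2d+1$ intervals of lifts within each $Z\times\{v\}$. This affects $O(L^d)$ lifts per slice.

In any other lift, each interval lies entirely before $F$, inside $F$, after $F$, or outside $Z\times\Omega$. If $F$ cuts such a lift, one interval lies inside $F$ and the other does not. There cannot then be arcs in both directions, so the lift is bad. This happens for at most two slices per bad lift.

Summed over all slices, the number of cut lifts is therefore at most $\Gamma L^d$, where $\Gamma=\tilde O(L^d)$.

*Projection.* We return to $Z$ by the level-set argument familiar from amenability [10]. For a slice $F$, let $\mu_F(z):=|\{v:(z,v)\in F\}|$. Let $\mathcal S$ be the family, with repetitions, of the non-empty sets $\{z:\mu_F(z)\ge t\}$ over all $F$ and $t=1,2,\dots$. These sets have size at most $\nu/2$, and they cover every position exactly $L^d$ times.

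If $z,z'$ belong to a link, its lifts match the copies of $z$ bijectively with those of $z'$. Hence, $\mu_F(z)-\mu_F(z')$ is at most the number of its lifts cut by $F$. The maximum of this difference is the number of level sets of $\mu_F$ cutting the link. It follows that

$$\sum_{S\in\mathcal S}\operatorname{cut}(S)\le\Gamma L^d.$$

Start with $W=\emptyset$. While $|W|<\nu/2$, we have $\sum_S|S\setminus W|\ge\nu L^d$. Some $S\not\subseteq W$ therefore satisfies $\operatorname{cut}(S)\le\Gamma|S\setminus W|/\nu$, and we add it to $W$. At the end, $\nu/2\le|W|\le\nu$. A link cut by $W$ is cut by one of the added sets, so $\operatorname{cut}(W)\le\Gamma$. □

### 5.3 The Algorithm

**Theorem 2** *Fix $d\ge2$. Let*

- *non-negative weights and*
- *a lattice graph with at most $d$ sections, doubly diagonal costs and $k$ special steps be given.*

*Then, Univ-SPP is solvable in time $O^*(2^{\tilde O(k^{d/(d+1)})})$.*

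*Proof* We solve core problems recursively, using exhaustive search for bounded $\nu$. Fix a minimal solution of finite value; if there is none, any solution is optimal. Let $W$ be as in Lemma 5, and let $\Gamma=\tilde O(\nu^{d/(d+1)})$ be the bound on $\operatorname{cut}(W)$. Call an item *inner*, *crossing* or *outer* if two, one or none of its positions lie in $W$.

The set $W$ and the directions of the crossing items can be described by $O(\Gamma)$ integers of magnitude $O(\nu)$. Indeed, $W$ and its complement together consist of at most $\Gamma+1$ maximal intervals. In each class, mark the last box and all boxes whose links are cut. Merge consecutive unmarked boxes whose links lie on the same side of $W$. A change of side between consecutive unmarked boxes cuts a pair $\{z,z+1\}$, so $O(\Gamma)$ boxes remain.

Record the splits between the remaining boxes. They determine the direction of every item outside these boxes. An unmarked box contains no crossing item. The items of a marked box are described by one direction and at most one exception.

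Write $u_z=u_z^{\rm in}+u_z^{\rm cr}+u_z^{\rm out}$ according to the three kinds of items. The value $u_z^{\rm out}$ is constant on each maximal interval of $W$, and $u_z^{\rm in}$ is constant on each maximal interval of the complement. The algorithm enumerates

- the description above, which determines all $u_z^{\rm cr}$,
- the values $\bar u_z^{\rm out}$ for $z\in W$ and $\bar u_z^{\rm in}$ for $z\notin W$, and
- the division of the remaining quotas between inner and outer items.

There are $\nu^{O(\Gamma)}$ possibilities. For each, it solves the inner problem

$$\min\sum_{z\in W}g_z(u_z^{\rm in}+u_z^{\rm cr}+\bar u_z^{\rm out})\quad\text{subject to}\quad u_z^{\rm in}\le\bar u_z^{\rm in}\ \ (z\notin W)$$

and the symmetric outer problem. It returns the best combined solution.

Both subproblems are core problems. The constraints are non-decreasing functions with values $0$ and $\infty$. A term at a position that does not belong to the subproblem is merged with the term at the next larger position that does, or is constant.

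By monotonicity and the constraints, the true value of a combined solution is at most the sum of the two subproblem values. For the correct guess, the restrictions of the minimal solution satisfy the constraints, and their values add up to the optimum. Hence, the algorithm is correct.

Each subproblem has at most $3\nu/4$ items. The number of operations satisfies $T(\nu)\le\nu^{O(\Gamma)}T(3\nu/4)$, so $T(\nu)=2^{\tilde O(\nu^{d/(d+1)})}$. Lemma 1 completes the proof. □

## 6 Lower Bounds

We reduce from satisfiability. All formulas in this section are in conjunctive normal form, have no empty clause, and contain each variable in at most three clauses.

**Definition 5** A *layout* of a formula with $h$ rows and $q$ columns consists of

- a partition of the variables into possibly empty sets $V_1,\dots,V_h$ with $9|V_i|^22^{|V_i|}\le q$, and
- for each clause $C$, a column in $\{1,\dots,q\}$ and a set $R(C)$ of rows that includes every $i$ for which $V_i$ contains a variable of $C$.

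Clauses in the same column must have disjoint row sets. The *strides* are the number $1$ and the differences between consecutive members of the sets $R(C)$.

**Lemma 6** *Given a layout with $d$ distinct strides, one can construct in time polynomial in $hq$ an instance of Univ-SPP and a threshold that can be attained if and only if the formula is satisfiable. The graph is a concatenation of $d$ square lattice graphs with $n=84hq$ steps in total. The costs are doubly diagonal and lie in $\{0,\dots,n\}$, and $\lambda\in\{0,1\}^n$.*

*Proof* Each row stores an assignment to $V_i$ as a number. Each clause places one token too few on its rows, and a row may miss its token only if its assignment satisfies the clause.

*Codes.* Let $J_i$ be the set of columns of the clauses having a variable in $V_i$. For $j\in J_i$, that clause $C_{ij}$ is unique. Give the assignments $\sigma$ of $V_i$ distinct codes $\gamma_i(\sigma)\in\{0,6,\dots,6q\}$ such that

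$$(\sigma,j)\mapsto\gamma_i(\sigma)+12j\quad(j\in J_i)\quad\text{is injective}.\tag{7}$$

They can be chosen greedily, since $|J_i|\le3|V_i|$ and each earlier code excludes at most $9|V_i|^2$ of the $q+1$ candidates. Define

$$[i,\ell]:=(i-1)(2q+1)+\ell\quad(0\le\ell\le2q),\qquad K_i:=36q(i-1).$$

Put $p_i(0):=0$ and, for $1\le j\le q$,

$$p_i(2j-1):=6q+12j+3\cdot\mathbf 1_{j\in J_i},\qquad p_i(2j):=6q+12j+6.$$

*Steps.* We write a step as (north cost, east cost) and call it *rigid* if the two agree. There are three kinds of steps.

1. *Registers.* Row $i\le h$ has $6q$ steps $([i,0],[i+1,0])$. In addition, there are $6qh$ reserve steps $([h+1,0],[h+2,0])$.
2. *Tokens.* Let $C$ be a clause in column $j$. For consecutive rows $i<i'$ of $R(C)$, create the *token pair* $([i,\ell],[i',\ell])$, $\ell\in\{2j-1,2j\}$. Add two rigid tokens, of costs $[\min R(C),2j]$ and $[\max R(C),2j]$. If row $i$ belongs to no row set in column $j$, add rigid tokens of costs $[i,2j-1]$ and $[i,2j]$.
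3. *Padding.* For $i\le h$, add $p_i(\ell)-p_i(\ell-1)-1$ rigid steps of cost $[i,\ell]$ for each $\ell\ge1$, and $12q-6$ rigid steps of cost $[i+1,0]$.

These are $12hq+2hq+28hq=42hq$ steps.

Let $A$ contain all integers from $K_{h+1}$ to $42hq$. For $i\le h$, let it also contain $K_i+x$ whenever

- (a) $x$ is a code of row $i$, or
- (b) $6q<x<36q$ and $x$ is divisible by $3$, or
- (c) $x=\gamma_i(\sigma)+6q+12j+2$, where $j\in J_i$ and $\sigma$ makes a literal of $C_{ij}$ true.

For a choice of directions, let $U_t$ be the number of steps costing at most $t$. Call the choice *valid* if $U_t\in A$ for all integers $t\ge0$.

Let $z_i$ be the number of north register steps in row $i$, with $z_{h+1}$ counting the reserve. Let $\tau_{i\ell}\in\{0,1,2\}$ be the number of tokens costing $[i,\ell]$, and put $\delta_{i\ell}:=\sum_{s=1}^{\ell}(\tau_{is}-1)$. If $U_{[i,0]}=K_i+z_i$, as holds for $i=1$, then

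$$U_{[i,\ell]}=K_i+z_i+p_i(\ell)+\delta_{i\ell}.\tag{8}$$

If moreover $\delta_{i,2q}=0$, then

$$U_{[i+1,0]}=K_i+z_i+(18q+6)+(6q-z_i)+(12q-6)+z_{i+1}=K_{i+1}+z_{i+1}.\tag{9}$$

*A valid choice yields a satisfying assignment.* We proceed row by row, using (9). Since $0\le z_i\le6q$, validity at $[i,0]$ gives $z_i=\gamma_i(\sigma_i)$ for some $\sigma_i$.

For $\ell\ge1$ and $-2\le\delta_{i\ell}\le1$, the value (8) lies strictly between $K_i+6q$ and $K_{i+1}$. In this range, $A$ contains only the residues $0,2,3$ modulo $6$.

Suppose that $\delta_{i,2j-2}=0$. Then $\delta_{i,2j-1}\in\{-1,0,1\}$, and the residues exclude $1$. They permit $-1$ only for $j\in J_i$ and through (c), in which case $\sigma_i$ satisfies $C_{ij}$ by (7). Next, $\delta_{i,2j}\in\{-2,-1,0,1\}$, and the residues force $\delta_{i,2j}=0$. This carries the induction through all columns and rows.

A clause $C$ in column $j$ has only $|R(C)|-1$ tokens for the costs $[i,2j-1]$, $i\in R(C)$, and no other token can take these costs. Hence, $\delta_{i,2j-1}=-1$ for some $i\in R(C)$. Then $\sigma_i$ satisfies $C_{ij}$, and $C_{ij}=C$ because the row sets in a column are disjoint.

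*A satisfying assignment yields a valid choice.* Let $z_i$ be the code of its restriction to $V_i$, and choose $z_{h+1}$ such that $\sum_{i=1}^{h+1}z_i=6qh$. For each clause $C$, say in column $j$, choose a row $i^*$ whose assignment satisfies it. In a token pair of $C$ starting in row $i$, send the odd token north and the even token east if $i<i^*$. Otherwise, do the opposite.

Then $(\tau_{i,2j-1},\tau_{i,2j})$ equals $(0,2)$ for $i=i^*$ and $(1,1)$ for the other rows of $R(C)$. By (8) and (9), the choice is valid. Exactly one token of each pair goes north. We send all rigid steps east.

*The instance.* A non-rigid step has $b-a=(2q+1)\Delta$ for a stride $\Delta$. Form one class for each stride, and add the rigid steps to the class of stride $1$. Let $r_\Delta$ be the number of token pairs of stride $\Delta$, increased by $6qh$ if $\Delta=1$.

Now duplicate every step, so that $n=84hq$. Turn each class into a square lattice graph with $2r_\Delta$ north steps, and concatenate these graphs. The sum of the costs of any path is at least

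$$\Theta:=\sum_{j=1}^n b_j-(2q+1)\sum_\Delta2\Delta r_\Delta,$$

with equality if all rigid steps go east.

Let $\pi(u)$ be the distance from $u$ to $2A:=\{2x:x\in A\}$. It has the parity of $u$, so $|\pi(u+1)-\pi(u)|=1$. Also, $\pi(n)=0$. Thus, $\Lambda(x):=(x+\pi(n-x))/2$ defines weights in $\{0,1\}$. With $U_t$ now referring to the duplicated steps, (2) gives

$$2f_\lambda(P)=\sum_{i=1}^nc_{(i)}(P)+\sum_{t\ge0}\pi(U_t).$$

Duplicating the choice obtained from a satisfying assignment gives a path of value $\Theta/2$.

Conversely, a path of value at most $\Theta/2$ has $U_t\in2A$ for all $t$. In particular, each cost occurs an even number of times. All non-rigid steps with north cost $t$ are identical, and by induction on $t$ an even number of them go north. Indeed, the other steps costing $t$ are rigid steps and east steps of smaller north cost, both even in number. Halving gives a valid choice, so the formula is satisfiable. □

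To obtain small layouts with few strides, we use a greedy form of two-phase routing [14].

**Lemma 7** *Fix $d\ge1$. For large $m$, a formula with $m$ clauses of size at most three can be transformed in polynomial time into an equisatisfiable formula together with a layout that has at most $d$ strides and*

$$hq=O\big(m\,(m/\log m)^{1/d}\big).$$

*Proof* Put $s:=\lfloor\log_2m/(56d^3)\rfloor$ and $H:=\lceil(3m/s)^{1/d}\rceil$. The rows are the points of $\{1,\dots,H\}^d$ in lexicographic order. Distribute the variables and clauses so that each point receives at most $s$ of each.

Consider an occurrence of a variable at $x$ in a clause at $y$. For a point $z$, let $x^c$ and $y^c$ arise from $x$ and $y$ by replacing the first $c$ coordinates with those of $z$. Place new variables at

$$x^1,\dots,x^d=z,\ y^{d-1},\dots,y^0=y.$$

Add clauses stating that the first new variable implies the original literal and that each later one implies its predecessor. Replace the occurrence by the last new variable. This preserves satisfiability and the bound of three occurrences.

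Treat the occurrences one at a time. Choose $z$ so that no point is used more than $12ds$ times in any of the roles $x^c$ or $y^c$ with $c\ge1$. Such a choice exists. For uniformly distributed $z$, the point $x^c$ is uniform on a subgrid with $H^c$ points. At most $3sH^c$ occurrences use this subgrid in that role, so at most a fraction $1/(4d)$ of its points is exhausted. The same holds for $y^c$. Hence, at least half of all $z$ are admissible.

Each point ends up with at most $s':=28d^2s$ variables, and every clause has its variables on an axis-parallel line. Take such a line as $R(C)$. The strides are among $1,H,\dots,H^{d-1}$.

A line receives at most $3s'H$ clauses, and parallel lines are disjoint. Therefore, $q:=3ds'H$ columns suffice. Since $2^{s'}\le m^{1/(2d)}$, we have $9s'^22^{s'}\le q$ for large $m$. Finally, $hq=O(sH^{d+1})$, which is the claimed bound. □

**Theorem 3** *Consider Univ-SPP with weights in $\{0,1\}$ and doubly diagonal costs in $\{0,\dots,n\}$. Unless ETH fails, it cannot be solved*

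- *in time $2^{o(n)}$ on arbitrary lattice graphs, or*
- *for any fixed $d\ge1$, in time $2^{o((n^d\log n)^{1/(d+1)})}$ on concatenations of at most $d$ square lattice graphs.*

*The same holds with $k$ in place of $n$ in the exponent and an additional polynomial factor.*

*Proof* Take a formula with $m$ clauses of size at most three.

For the first claim, give each variable its own row, and let $R(C)$ consist of the rows of the variables of $C$. Each clause shares variables with at most six others, so greedy coloring gives a layout with $q=18$. Lemma 6 yields $n=O(m)$.

For the second claim, Lemmas 6 and 7 yield $n^d\log n=O(m^{d+1})$.

In both cases, the stated running time would decide satisfiability in time $2^{o(m)}$, contrary to ETH (see Appendix). The last statement follows from $k\le n$. □

## 7 Applications to Bipartite Matching and Interval Multicover Problems

The universal bipartite matching problem maximizes $f_\lambda$ over the matchings of maximum cardinality. By [13, Theorem 7], the greedy algorithm solves it for non-negative weights if the cost of an edge depends only on its left end. In $K_{n,n}$, this means that all columns of the cost matrix are equal. Allowing a second kind of column has the following effect.

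**Corollary 1** *For non-negative weights and cost matrices with at most two distinct columns, universal bipartite matching in $K_{n,n}$ is solvable in time $O^*(2^{O(\sqrt{n\log n})})$. Unless ETH fails, it is not solvable in time $O^*(2^{o(\sqrt{n\log n})})$.*

*Proof* If the first column occurs $r$ times, a perfect matching selects $r$ left vertices to pay their first cost, and the others pay their second cost. These selections are the paths of a square lattice graph. Subtracting all costs from a constant and reversing $\lambda$ interchanges maximization and minimization. Apply Theorems 1 and 3. □

In *maximum interval multicover*, we are given $\nu$ intervals, a budget $r\le\nu$, and points with demands. We choose $r$ intervals to maximize the number of points that lie in at least as many chosen intervals as they demand. The next result sharpens the NP-hardness established in [1, 15].

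**Corollary 2** *Maximum interval multicover is solvable in time $O^*(2^{O(\sqrt{\nu\log\nu})})$. Unless ETH fails, it is not solvable in time $O^*(2^{o(\sqrt{\nu\log\nu})})$, even for intervals of equal length.*

*Proof* We may assume that the intervals have the form $[a_j,b_j)$. Let chosen intervals pay $a_j$ and the others $b_j$. The coverage of a point $t$ equals $e_t:=|\{j:b_j>t\}|$ minus the number of paid costs exceeding $t$. The number of unsatisfied points is therefore a core objective with one class, up to a constant, and Theorem 1 applies.

For the lower bound, take the instances of Lemmas 6 and 7 with $d=1$. If their threshold is attainable, it is attainable with all rigid steps going east. The non-rigid steps give at most $n$ intervals of length $2q+1$, and we set $r:=2r_1$. Let $e_t$ count all steps with $b_j>t$. For each integer $t\ge0$ and each $1\le x\le e_t$ with $\lambda_{e_t-x+1}=1$, put a point of demand $x$ into $(t,t+1)$. If this cell is covered $y$ times, exactly $\Lambda(e_t)-\Lambda(e_t-y)$ of its points are satisfied. By (2), the total is a constant minus $f_\lambda$. The claim follows as in Theorem 3. □

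## 8 Conclusions and Further Remarks

For non-negative weights and doubly diagonal costs, the enumeration of $2^k$ minors in [13] can be replaced by a subexponential algorithm whenever the number $d$ of sections is fixed. Under ETH, the power $d/(d+1)$ of $k$ in the exponent is optimal for every $d$, and no subexponential algorithm covers all lattice graphs.

Two gaps remain. For $d\ge2$, the upper and lower exponents differ by a polylogarithmic factor. For arbitrary lattice graphs, Theorem 3 leaves open whether the base $2$ can be replaced by a smaller constant.

## References

1. Alimi, M., Mömke, T., Popa, A., Ruderer, M.: NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889 (2026)
2. Brams, S.J., King, D.L.: Efficient fair division: Help the worst off or avoid envy? Rationality and Society **17**(4), 387–421 (2005)
3. Cohen, R., Gonen, M., Levin, A., Onn, S.: On nonlinear multi-covering problems. Journal of Combinatorial Optimization **33**(2), 645–659 (2017)
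4. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Operations Research Letters **34**(5), 564–568 (2006)
5. Erdős, P., Rado, R.: Intersection theorems for systems of sets. Journal of the London Mathematical Society **35**, 85–90 (1960)
6. Erdős, P., Sárközy, A.: Arithmetic progressions in subset sums. Discrete Mathematics **102**(3), 249–264 (1992)
7. Hopcroft, J.E., Ullman, J.D.: Relations between time and tape complexities. Journal of the ACM **15**(3), 414–427 (1968)
8. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
9. Li, P., Tu, X., Zhang, Z., Cao, Y.: Partial interval multicover: Approximation and complexity. Theoretical Computer Science **1075**, 115958 (2026)
10. Namioka, I.: Følner's conditions for amenable semi-groups. Mathematica Scandinavica **15**, 18–28 (1964)
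11. Seymour, P.D.: Packing directed circuits fractionally. Combinatorica **15**(2), 281–288 (1995)
12. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics **8**(1), 85–89 (1984)
13. Turner, L., Ehrgott, M., Hamacher, H.W.: On the generality of the greedy algorithm for solving matroid base problems. Preprint, University of Kaiserslautern
14. Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: Proceedings of the 13th ACM Symposium on Theory of Computing, pp. 263–277 (1981)
15. Zhou, M., Ran, Y., Zhao, L., Tu, X., Zhang, Z.: Partial interval multicover is NP-complete even for unit intervals. arXiv:2610.41182 (2026)

## Appendix

The proofs use the following three external results.

**Sunflower lemma** [5]. Among more than $t!(p-1)^t$ distinct sets of size $t$, there are $p$ whose pairwise intersections all equal one set. They form a *sunflower*, and this set is its *kernel*.

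**Seymour's theorem** [11]. Suppose that every fractional packing of directed cycles in a digraph, with unit vertex capacities, has value at most $\kappa$, where $\kappa\ge4$. Then $O(\kappa\log\kappa\log\log\kappa)$ vertices meet all directed cycles. In particular, a digraph with $M$ vertices and no directed cycle of length at most $L$ can be made acyclic by deleting $O((M/L)\log^2M)$ vertices.

**Sparse form of ETH.** ETH asserts that, for some $\varepsilon>0$, 3-SAT with $M$ variables cannot be decided in time $O^*(2^{\varepsilon M})$. By the sparsification lemma [8] and the linear-size reduction of [12], it excludes time $2^{o(m)}$ for formulas with $m$ clauses of size at most three in which each variable occurs in at most three clauses.
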